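\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tracking of volatility by a fitted GARCH:\\ exact risk and limiting gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fit a GARCH$(p,q)$ recursion to $n$ returns with a nonparametric volatility path, by least squares or quasi-likelihood over the whole stability region. If $q\ge p$ and the path has $p$ derivatives and is not an exponential polynomial, the fit becomes a tracking filter of order $p$. We find the limits of its rescaled coefficients and the exact constant in its error, which is of order $n^{-2p/(2p+1)}$. The limiting gains are coefficients of Fibonacci polynomials, and for $p\ge2$ they differ from the Kalman--Bucy gains. We also find the exact error for paths of fractional smoothness $\beta<p$; the Kalman--Bucy filter emerges when $\beta$ is a half-integer. Under the usual nonnegativity constraints, every order $(p,q)$ has the same asymptotic error as GARCH$(1,1)$.
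\end{abstract}

\noindent{\bf Key words:} GARCH, Misspecification, On-line tracking estimator, Global adaptation, Rough volatility

\noindent{\bf JEL Classification:} C13, C14, C22

\noindent{\bf Mathematics Subject Classification:} 62G05, 62M10, 62M20, 60G35

\section{Introduction}

\subsection{}
A GARCH recursion \cite{Bol} is often fitted to data that it did not generate, and its output is then read as an estimate of the volatility. Goldentayer, Klebaner and Liptser \cite{GKL} examined this practice from the side of nonparametric statistics. They observed that the rate-optimal on-line estimator of Khasminskii and Liptser \cite{KhL} is a GARCH recursion. With the Kalman--Bucy gains of \cite{GL} it has a single essential parameter, and in their experiments it was about as accurate as a fully fitted GARCH. Their theorem compares two fixed values of this parameter. It leaves open which filter the full fit selects, how accurate that filter is, and whether the Kalman--Bucy design loses anything. We answer these questions for recursions of arbitrary order.

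The closest earlier results concern recursions of first order. Nelson \cite{N} and Nelson and Foster \cite{NF} studied the error of ARCH filters with prescribed coefficients when volatility is a diffusion; see \cite{BLL}, \cite{LP} for score-driven filters. Jensen and Lange \cite{JL} proved, for certain stochastic volatility models, that the persistence of a fitted GARCH$(1,1)$ tends to one. The same effect under structural change is treated in \cite{MS}, \cite{Hil}. Gijbels, Pope and Wand \cite{GPW} analysed the tuning of exponential smoothing as a bandwidth choice. We know of no earlier result giving the limit or the exact error of a global fit of higher order.

The difficulty is that the roots of the fitted polynomials may approach the unit circle at different speeds and may nearly cancel. We avoid a classification of these regimes by smoothing the recursion itself, which is linear in its coefficients.

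\subsection{}
Let $S(t)$, $0\le t\le1$, be a Black--Scholes price with bounded drift and deterministic volatility (variance rate) $v(t)$. Put $t_i=i/n$ and
\[
X_i=n\ln^2\frac{S(t_i)}{S(t_{i-1})},\qquad v_i=n\int_{t_{i-1}}^{t_i}v(t)\,dt .
\]
With $d=\max(p,q)$, the GARCH$(p,q)$ estimate of $v_i$ is
\begin{equation}\label{garch}
h_i=K+\sum_{j=1}^pg_jh_{i-j}+\sum_{j=1}^qa_jX_{i-j},\qquad d<i\le n .
\end{equation}
We write $z$ for the lag operator and set
\[
G(z)=1-\sum g_jz^j,\qquad a(z)=\sum a_jz^j,\qquad A(z)=G(z)-a(z).
\]
The filter of order $r$ from \cite{KhL} is the case $p=q=r$, $K=0$, $A=(1-z)^r$,
\[
G(z)=(wz)^r\,b\Big(\frac{1-z}{wz}\Big),\qquad w=n^{-2r/(2r+1)} .
\]
Here $b$ is a real monic Hurwitz polynomial of degree $r$ (all its zeros have negative real parts), and its coefficients are the gains. Thus $w^{-r}G(1-ws)\to b(s)$. Up to scale, the Kalman--Bucy choice of \cite{GL}, \cite{GKL} is the Butterworth polynomial $B_r$, the monic Hurwitz polynomial with $|B_r(\ii\omega)|^2=1+\omega^{2r}$.

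We prove that for smooth $v$ the unconstrained fit finds this form and this scaling by itself, but replaces $B_r$ by
\begin{equation}\label{Phi}
\Phi_r(s)=\sum_{j=0}^r\binom{\lfloor (r+j)/2\rfloor}{j}s^{r-j}.
\end{equation}
This is the reversal of a sum of two consecutive Fibonacci polynomials. The remaining coefficients of the fit identify the linear differential equation that $v$ comes closest to satisfying (Theorem \ref{T1}). Theorem \ref{T2} treats rough paths, and Theorem \ref{T3} gives uniform rates. Section \ref{S4} reduces the global least squares fit to a search in one variable.

\section{The fitted filter. Quality of tracking}

\subsection{Assumptions and preliminaries}
An equivalent change of measure removes the drift of $\ln S$ and preserves convergence in probability. After it, the variables $X_i/v_i$ are independent squares of standard normal variables. We work with the following more general model.

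\begin{assumption}\label{A0}
$X_i=v_iZ_i$, where the $Z_i$ are i.i.d.\ with mean $1$, variance $\kappa>0$ and finite moments of all orders. The function $v$ is deterministic, continuous and positive, with values in the interior of a closed interval $J\subseteq\R$.
\end{assumption}

This assumption is in force throughout. A random $v$ independent of the $Z_i$ is covered by conditioning. We put $\eta_i=X_i-v_i$.

Let $\chi$ be a continuous function on $J$, bounded and bounded away from zero, and extend it to $\R$ with the same properties. Let $\ell$ satisfy $\partial_y\ell(x,y)=2(y-x)\chi(y)$. The observed criterion and the tracking error are
\[
S_n(h)=\frac1n\sum_{i=1}^n\ell(X_i,h_i),\qquad
V_n(h)=\frac2n\sum_{i=1}^n\int_{v_i}^{h_i}(y-v_i)\chi(y)\,dy .
\]
Least squares is the case $\chi=1$, $J=\R$, and then $V_n=n^{-1}\sum(h_i-v_i)^2$. The Gaussian quasi-likelihood $\ell=\ln y+x/y$ is the case $\chi(y)=1/(2y^2)$ with a compact $J\subset(0,\infty)$. In general $V_n$ lies between two constant multiples of the mean square error. Set
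\[
\sigma^2=\kappa\int_0^1\chi(v)v^2\,dt .
\]

The parameter is $\theta=(K,g,a,h_1,\dots,h_d)$, so the initial values are fitted too. Let $\Theta_n$ consist of all $\theta$ with entries in $[-n,n]$ that satisfy one of the following restrictions, chosen in advance. Each comes with an \emph{effective order} $r$.
\begin{itemize}
\item[(F)] \emph{Free fit.} Here $q\ge p\ge1$, and $G$ has no zeros in $|z|<1$. We put $r=p$.
\item[(N)] \emph{Nonnegative fit.} Here $p,q\ge1$ are arbitrary, $K,g_j,a_j\ge0$ and $\sum g_j\le1$. We put $r=1$.
\end{itemize}
Under (N), too, $G$ has no zeros in $|z|<1$. A solution of \eqref{garch} is \emph{admissible} if $\theta\in\Theta_n$ and all $h_i\in J$. The fit $\wh h$ is any measurable global minimizer of $S_n$ over the admissible solutions, which form a nonempty compact set. Its coefficients and polynomials carry hats.

To a smoothness index $\beta>0$ we attach the scales
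\[
N=n^{1/(2\beta+1)},\qquad w=N/n=n^{-2\beta/(2\beta+1)},\qquad \rho=\sqrt w=N^{-\beta}.
\]
Sequences are identified with step functions on $[0,1]$. Thus $\ip xy=n^{-1}\sum_1^nx_iy_i$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. For a rational function $Q$ we write $\|Q\|_*^2=\frac1{2\pi}\int_\R|Q(\ii\omega)|^2d\omega$. Polynomials converge coefficientwise, and $\partial$ denotes differentiation.

\subsection{Global adaptation}
The first step compares $S_n$ with $V_n$ on all of $\Theta_n$ at once. The argument is a standard one, based on the exponential supermartingale of \cite{BT}.

\begin{lemma}\label{L1}
Let $0<\delta<1$. With probability tending to one, for all $\theta\in\Theta_n$,
\[
|S_n(h)-S_n(v)-V_n(h)|\le Cn^{-\delta}V_n(h)+n^{3\delta-1}.
\]
This holds uniformly over functions $v$ with a common upper bound.
\end{lemma}

\begin{proof}
Put $\Psi_i=\int_{v_i}^{h_i}\chi(y)dy$. The left side equals $2|\ip\eta\Psi|$, and $\|\Psi\|^2\le CV_n(h)$. For fixed $\theta$, $\Psi_i$ depends only on $X_1,\dots,X_{i-1}$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ therefore gives, for real $t$,
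\[
E\exp\Big(t\sum\Psi_i\eta_i-\frac{t^2}2\sum\Psi_i^2(\eta_i^2+E\eta_i^2)\Big)\le1 .
\]
The event $\max_i(\eta_i^2+E\eta_i^2)\le n^\delta$ has probability tending to one. Take $t=\pm n^{-2\delta}$ and use a union bound. For any fixed subset of $\Theta_n$ of polynomial cardinality, with probability tending to one all its points satisfy
\begin{equation}\label{net}
\Big|\sum\Psi_i\eta_i\Big|\le\tfrac12n^{-\delta}\sum\Psi_i^2+Cn^{2\delta}\ln n .
\end{equation}
Since $G$ has no zeros in $|z|<1$, the $l$-th Taylor coefficient of $1/G$ is at most $(l+1)^{p-1}$ in modulus. On the above event, therefore, $|h_i|\le n^C$ for all $\theta$. For two parameters $\theta,\theta'$, the sequence $G(z)(h-h')$ is bounded by $n^C|\theta-\theta'|$, and hence so is $h-h'$, with a larger $C$. So \eqref{net} extends, with an additional error of at most $1$, from a net of polynomial cardinality to $\Theta_n$.
\end{proof}

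Take $3\delta<1/(2\beta+1)$. If $h^*$ is admissible with probability tending to one, then $S_n(\wh h)\le S_n(h^*)$ gives
\begin{equation}\label{oracle}
V_n(\wh h)\le(1+o(1))V_n(h^*)+o(w)
\end{equation}
with probability tending to one.

\subsection{Smooth volatility}

\begin{assumption}\label{AS}
The function $v$ belongs to the Sobolev space $W^{r,2}[0,1]$, and $1,v,v',\dots,v^{(r)}$ are linearly independent. In this case $\beta=r$.
\end{assumption}

The independence condition excludes only exponential polynomials. For a real polynomial $P$ of degree at most $r$ and a real $c$, put
\[
\Lambda(P,c)=\int_0^1\chi(v)\,\big(P(\partial)v-c\big)^2dt .
\]
Minimize this over monic $P$ of degree $r$ and over $c$, with $c\ge0$ under (N). By Assumption \ref{AS} the minimizer $(P_v,c_v)$ is unique and the minimum $\Lambda$ is positive.

\begin{theorem}\label{T1}
Let Assumption \ref{AS} hold and put $\tau=(4\Lambda/\sigma^2)^{1/(2r+1)}$. Then, in probability,
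\[
n^{2r/(2r+1)}\,V_n(\wh h)\to\frac{2r+1}4\,\sigma^2\tau ,
\]
and
\[
\frac{\wh G(1-ws)}{\bar g\,w^r}\to\tau^r\Phi_r(s/\tau),\qquad
\frac{n^r\wh A(1-s/n)}{\bar g}\to P_v(s),\qquad
\frac{n^r\wh K}{\bar g}\to c_v ,
\]
where $\bar g=1$ under {\rm(F)} and $\bar g=\sum j\wh g_j$ under {\rm(N)}.
\end{theorem}

For the free GARCH$(2,2)$, for example, $(\wh g_1,\wh g_2)\to(2,-1)$ and $n^{4/5}\wh a_1\to\tau$. Moreover $(\wh a_1+\wh a_2)/\wh a_1^{\,2}\to1$, whatever the path, the noise and the criterion. The Kalman--Bucy gains would give $1/2$.

\subsection{Volatility of fractional smoothness}

\begin{assumption}\label{AR}
$\beta=k+H$, where $k\in\{0,\dots,r-1\}$ and $0<H<1$. The derivative $v^{(k)}$ is H\"older continuous of every order below $H$. As $\delta\downarrow0$, the measures
\[
\delta^{-2H}\big(v^{(k)}(t+\delta)-v^{(k)}(t)\big)^2\,1_{[0,1-\delta]}(t)\,dt
\]
converge weakly to a finite nonzero measure $\gamma(t)dt$.
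\end{assumption}

For instance, let $Y$ be the $k$-fold integral of a fractional Brownian motion with index $H$. Then almost every path of $v=F(Y)$, with $F$ smooth and $F'>0$, satisfies the assumption with $\gamma=F'(Y)^2$ (see \cite{MR}).

In the present case we set
\[
\Lambda=c_H\int_0^1\chi(v)\gamma\,dt,\qquad c_H=\Gamma(2H+1)\sin\pi H .
\]
Let $\mathcal Q_r$ be the set of ratios of two real monic polynomials of equal degree at most $r$, with Hurwitz denominator. Define
\begin{equation}\label{Cr}
C_r(\beta)=\inf_{Q\in\mathcal Q_r}\frac1{2\pi}\int_\R\Big(|1-Q(\ii\omega)|^2+\frac{|Q(\ii\omega)|^2}{|\omega|^{2\beta+1}}\Big)d\omega .
\end{equation}
The choice $Q=(s/(s+1))^{k+1}$ shows that $C_r(\beta)$ is finite.

\begin{theorem}\label{T2}
Let Assumption \ref{AR} hold and put $\tau=(\Lambda/\sigma^2)^{1/(2\beta+1)}$. Then the infimum in \eqref{Cr} is attained and, in probability,
\[
n^{2\beta/(2\beta+1)}\,V_n(\wh h)\to C_r(\beta)\,\sigma^2\tau .
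\]
If the minimizer $Q_*$ is unique, then $(\wh A/\wh G)(1-ws)\to Q_*(s/\tau)$ in probability for each $s$ with $\operatorname{Re}s>0$. Furthermore:
\begin{itemize}
\item[\rm(a)] $C_r(\beta)\ge1/\sin\frac\pi{2\beta+1}$, with equality if and only if $H=\frac12$. In that case the unique minimizer is $s^{k+1}/B_{k+1}(s)$.
\item[\rm(b)] $C_1(H)=\frac{2H+1}{4H}\tau_H$, where $\tau_H=(2H/\sin\pi H)^{1/(2H+1)}$. The unique minimizer is $s/(s+\tau_H)$.
\end{itemize}
\end{theorem}

So when $v^{(k)}$ has the roughness of a diffusion, a free fit of any order $p>k$ reduces itself to the Kalman--Bucy filter of order $k+1$.

\subsection{Uniform rates}
Fix $L>0$ and a compact set $J_0\subset(0,\infty)$ in the interior of $J$. We consider two classes of $J_0$-valued functions.
\begin{itemize}
\item For $0<\beta\le r$: the H\"older ball of order $\beta$ and radius $L$.
\item For $\beta\in\{1,\dots,r\}$: all $v\in W^{\beta,2}$ such that $\|P(\partial)v-c\|\le L$ for some $c\in\R$ and some real monic $P$ of degree $\beta$ whose zeros have real parts at most $L$.
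\end{itemize}

\begin{theorem}\label{T3}
Under {\rm(F)}, $V_n(\wh h)=O_P(n^{-2\beta/(2\beta+1)})$ uniformly over each of these classes.
\end{theorem}

This is the classical optimal rate \cite{St}, and the fit attains it without knowing $\beta$, $L$ or $P$. The coefficients of $P$ are not bounded, so the second class contains oscillations of arbitrarily high frequency. Such classes were introduced by Goldenshluger and Nemirovski \cite{GN} and connected with GARCH in \cite{GKL}. The adaptive bounds of \cite{GN} and of later work \cite{HJNO}, \cite{O} allow more general operators and carry logarithmic factors.

\section{Filters with all parameters fitted}

We call Assumption \ref{AS} the smooth case and Assumption \ref{AR} the rough case.

\subsection{A lower bound for all recursions}
Put $\nabla=1-z$ and $D=\nabla/w$. For $\theta\in\Theta_n$ let $\lambda_n$ be the largest modulus of a coefficient of the polynomials $G(1-ws)$ and $a(1-ws)$ in $s$. Define
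\begin{gather*}
b_n(s)=\frac{G(1-ws)}{\lambda_n},\qquad \alpha_n(s)=\frac{a(1-ws)}{\lambda_n},\qquad \pi_n=b_n-\alpha_n,\\
P_n(s)=\frac{\pi_n(s/N)}\rho,\qquad c_n=\frac K{\lambda_n\rho},\qquad \eps=\frac{h-v}\rho .
\end{gather*}
Then \eqref{garch} reads
\begin{equation}\label{eq}
b_n(D)\eps=c_n-P_n(n\nabla)v+\rho^{-1}\alpha_n(D)\eta,\qquad d<i\le n,
\end{equation}
and $P_n(n\nabla)=\rho^{-1}\pi_n(D)$.

Extend $\eps$ and $\eta$ by zero to $\mathbb Z$. For a real $\varphi\in C_c^\infty(\R)$ put
\[
(T_\varphi x)_i=\sum_lw\varphi(wl)x_{i-l},\quad
\zeta^{\varphi,j}=\rho^{-1}D^jT_\varphi\eta,\quad
\wh\varphi(\omega)=\int e^{-\ii\omega x}\varphi(x)dx .
\]
The kernel of $D^jT_\varphi$ is $w(\varphi^{(j)}(wl)+O(w))$ and is supported in $|l|\le C/w$.

Fix a countable set $\mathcal F\subset C_c^\infty(\R)$ that is dense in the real Schwartz space. Fix continuous functions $f_m\ge0$, compactly supported in $(0,1)$ and increasing to $\sqrt{\chi(v)}$ there. Consider the limits of Lemma \ref{LA1} with $\varphi,\psi\in\mathcal F$, $f=f_m^2$ and $y_n=f_m^2x$, where
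\begin{itemize}
\item in the smooth case, $x=T_\varphi1$ or $x=D^lT_\varphi(n\nabla)^jv$, with $j\le r$ and $l\ge0$;
\item in the rough case, $x=\rho^{-1}D^{k+1+l}T_\varphi v$, with $l\ge0$.
\end{itemize}
These $y_n$ are bounded in $L^2$; in the rough case this follows from Lemma \ref{LA2}. The limits are countably many, and none involves $\theta$. We call an outcome, together with a subsequence of sample sizes, \emph{regular} if all these limits hold. Every subsequence contains a further one along which almost every outcome is regular.

In the smooth and the rough case, respectively, define
\begin{align*}
\mathcal R(b,P,c)&=\sigma^2\|1-s^r/b\|_*^2+\Lambda(P,c)/b(0)^2,\\
\mathcal R(Q)&=\sigma^2\|1-Q\|_*^2+\frac\Lambda{2\pi}\int_\R\frac{|Q(\ii\omega)|^2}{|\omega|^{2\beta+1}}\,d\omega .
\end{align*}

\begin{proposition}\label{P1}
Fix a regular outcome and subsequence, and any $\theta_n\in\Theta_n$ with $V_n(h)/w\to R<\infty$. Along a further subsequence $b_n\to b$ and $\pi_n\to\pi_\infty$, where $b$ has no zeros in $\operatorname{Re}s>0$, and the following holds.
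\begin{itemize}
\item[\rm(i)] In the rough case, $Q=\pi_\infty/b\in\mathcal Q_r$ and $R\ge\mathcal R(Q)$.
\item[\rm(ii)] In the smooth case, after multiplication of $\lambda_n$ by a constant, $b$ is a monic Hurwitz polynomial of degree $r$ and $\lambda_n/(\bar gw^r)\to1$. Here $\bar g$ is formed from $\theta_n$. Also $P_n\to P$ with $P$ monic of degree $r$, $c_n\to c$, and $R\ge\mathcal R(b,P,c)$. Under {\rm(N)}, $c\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the limit polynomials.} Pass to a subsequence with $b_n\to b$ and $\alpha_n\to\alpha$. Then $(b,\alpha)\ne(0,0)$ and $\pi_\infty=b-\alpha$. We claim that $\deg b\le r$. Under (F) this is clear. Under (N),
\[
G(1-ws)=\Big(1-\sum g_j\Big)+ws\sum jg_j+O(w^2)
\]
coefficientwise. One of the numbers $1-\sum g_j$ and $\sum jg_j$ is at least $1/2$. Hence $\lambda_n\ge w/2$ and $\deg b\le1$.

\emph{Step 2: a multiplier inequality.} Let $f=f_m$ and $\varphi\in\mathcal F$. Put $U_n=b_n(D)D^jT_\varphi$ for a fixed $j$, and $y=U_n\eps$. Since $\|\eps\|$ is bounded, so is $\|y\|$. We show that if $\max_i|f(t_i)y_i|=o(\rho^{-1/2})$, then
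\begin{equation}\label{mult}
\limsup\|fy\|^2\le RM^2,\qquad M=\sup_\omega|b(\ii\omega)\,\omega^j\wh\varphi(\omega)| .
\end{equation}
Write $\eps=\eps'+\eps''$ with $\eps''_i=\eps_i1\{|\eps_i|>\rho^{-1/2}\}$. Then $\|\eps''\|_{L^1}\le\sqrt\rho\,\|\eps\|^2$. The kernel of $U_n$ is bounded in $\ell^1$, so $\ip{f^2y}{U_n\eps''}\to0$. Where $\eps'_i\neq0$ we have $|h_i-v_i|\le\sqrt\rho$. The continuity of $\chi$ thus gives $\limsup\|f\eps'\|^2\le R$.

By the uniform continuity of $f$, $\|fU_n\eps'-U_n(f\eps')\|\to0$. The kernel of $U_n$ differs by $o(1)$ in $\ell^1$ from that of $T_\psi$, where $\psi=b(\partial)\varphi^{(j)}$. By Poisson summation the symbol of $T_\psi$ is $\sum_l\wh\psi(\omega+2\pi l/w)$, so the norm of $U_n$ on $\ell^2(\mathbb Z)$ is at most $M+o(1)$. Altogether $\|fy\|^2\le\|fy\|\,M\sqrt R+o(1)$, which is \eqref{mult}.

\emph{Step 3: smoothing in the rough case.} Apply $D^{k+1}T_\varphi$ to \eqref{eq}. This removes the constant. For large $n$ we obtain, on the support of $f$,
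\[
y=-\rho^{-1}\pi_n(D)D^{k+1}T_\varphi v+\sum_j\alpha_{n,j}\,\zeta^{\varphi,j+k+1},
\]
where $\alpha_{n,j}$ are the coefficients of $\alpha_n$. Lemma \ref{LA2} applies to the first term, with the kernel of $\pi_n(D)DT_\varphi$. Regularity controls the second term. It also makes the cross term vanish, after expansion in the bounded coefficients of $\pi_n$ and $\alpha_n$. Both terms are uniformly $o(\rho^{-1/2})$. We apply \eqref{mult} and let $m\to\infty$. With $\psi=\varphi^{(k+1)}$, and all polynomials evaluated at $\ii\omega$, the result is
\begin{equation}\label{keyR}
\frac1{2\pi}\int\Big(\sigma^2|\alpha|^2+\frac{\Lambda|\pi_\infty|^2}{|\omega|^{2\beta+1}}\Big)|\wh\psi|^2d\omega\le R\,\sup|b\,\wh\psi|^2 .
\end{equation}

\emph{Step 4: smoothing in the smooth case.} Apply $T_\varphi$ to \eqref{eq}. On the support of $f$,
\begin{equation}\label{ys}
y=T_\varphi\big(c_n-P_n(n\nabla)v\big)+\sum_j\alpha_{n,j}\,\zeta^{\varphi,j}.
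\end{equation}
For $j\le r$ we have $(n\nabla)^jv\to v^{(j)}$, and hence $T_\varphi(n\nabla)^jv\to\wh\varphi(0)v^{(j)}$, in $L^2$ on compact subsets of $(0,1)$. For $j>r$, the term of degree $j$ of $P_n$ contributes $\pi_{n,j}D^{j-r}T_\varphi(n\nabla)^rv$. This tends to zero in the same sense, because $\int\varphi^{(j-r)}=0$.

Choose $\varphi$ with $\wh\varphi(0)\ne0$, and $m$ so large that $f,fv,\dots,fv^{(r)}$ are linearly independent. After multiplication by $f$, the left side and the last sum in \eqref{ys} are bounded in $L^2$. Hence $c_n$ and the coefficients $P_{n,j}=N^{r-j}\pi_{n,j}$, $j\le r$, are bounded. The coefficients with $j>r$ tend to zero. Pass to a subsequence with $P_n\to P$ and $c_n\to c$. For $j<r$ we get $\pi_{n,j}\to0$, so $s^r$ divides $\pi_\infty$. The coefficients of $s^r$ in $\pi_\infty$ and $P$ agree.

Now let $\varphi$ and $m$ be arbitrary. By the Cauchy--Schwarz inequality, $|(D^lT_\varphi x)_i|$ is at most $C\sqrt N$ times the $L^2$ norm of $x$ on an interval of length $C/N$. If $x$ converges in $L^2$, this is $o(\sqrt N)$ uniformly in $i$. Since $\sqrt N\le\rho^{-1/2}$, \eqref{mult} applies to \eqref{ys}. Regularity and $m\to\infty$ give
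\begin{equation}\label{keyS}
\frac{\sigma^2}{2\pi}\int|\alpha\,\wh\varphi|^2d\omega+|\wh\varphi(0)|^2\Lambda(P,c)\le R\,\sup|b\,\wh\varphi|^2 .
\end{equation}

\emph{Step 5: identification.} By continuity, \eqref{keyR} and \eqref{keyS} hold for all real Schwartz functions $\varphi$. If $b=0$, they force $\alpha=0$. So $b\ne0$. The polynomial $b_n$ has no zeros in the disc $|1-ws|<1$, and these discs exhaust $\operatorname{Re}s>0$. By Hurwitz's theorem $b$ has no zeros there.

Take $\wh\psi$, respectively $\wh\varphi$, equal to $\vartheta(\omega)/b(\ii\omega)$. Here $0\le\vartheta\le1$ is smooth, even, and compactly supported away from $0$ and from the zeros of $b(\ii\omega)$. Letting $\vartheta\uparrow1$ almost everywhere, we find $\|\alpha/b\|_*<\infty$. So $\deg\alpha<\deg b$, and $\pi_\infty/b=1-\alpha/b$ has no poles on the imaginary axis. Thus $\pi_\infty/b\in\mathcal Q_r$. In the rough case the same limit in \eqref{keyR} gives $R\ge\mathcal R(Q)$. This proves (i).

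In the smooth case $\deg\pi_\infty=\deg b\le r$ and $s^r$ divides $\pi_\infty$. Hence $\deg b=r$. Rescale $\lambda_n$ so that $b$ is monic. Then $\pi_\infty=s^r$, $P$ is monic, and $\Lambda(P,c)>0$ by Assumption \ref{AS}. In \eqref{keyS} take $\wh\varphi=e^{-T\omega^2}$ and let $T\to\infty$. This gives $\Lambda(P,c)\le Rb(0)^2$, so $b(0)\ne0$. There is therefore no cancellation in $s^r/b$, and $b$ is Hurwitz. Next take $\wh\varphi=e^{-T\omega^2}/b(\ii\omega)$ and let $T\to0$. This gives $R\ge\mathcal R(b,P,c)$.

It remains to identify $\lambda_n$. Under (F), $1=G(0)=\lambda_nb_n(1/w)$ and $w^rb_n(1/w)\to1$. Under (N), the coefficient of $s$ in $b_n$ is $w\bar g/\lambda_n$, and it tends to $1$. In particular $\lambda_n>0$ for large $n$, so $K\ge0$ implies $c\ge0$.
\end{proof}

\subsection{Comparison filters}\label{S32}
Let $l\le r$ and take real polynomials
\begin{equation}\label{roots}
G=\prod_{j=1}^l(1-\mu_jz),\quad A=\prod_{j=1}^l(1-\nu_jz),\quad
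|\mu_j|\le e^{-w/C},\quad |\nu_j-\mu_j|\le Cw .
\end{equation}
Given $K$ and a function $u$ with cell averages $u_i$, put $h^*=v+e$, where
\begin{equation}\label{comp}
e=\frac aG\,\eta-\frac AG\,(v-u)+\frac1G\big[(K-Au)1_{\{i>d\}}\big]=:e^{(1)}+e^{(2)}+e^{(3)} .
\end{equation}
The fractions are power series in $z$, and $\eta$ and $v-u$ are set to zero for $i\le0$. For $i>d$ we have $Ge=K-Av+a\eta$, so $h^*$ solves \eqref{garch}. Its initial values are random, which \eqref{oracle} permits. The terms $e^{(2)}$ and $e^{(3)}$ are deterministic.

Write $\frac{1-\nu z}{1-\mu z}=1-\frac{(\nu-\mu)z}{1-\mu z}$ and multiply out. This shows that
\begin{equation}\label{kern}
\text{the $i$-th coefficients of $a/G$ and $w^l/G$ are $O(we^{-wi/C'})$.}
\end{equation}
By the Marcinkiewicz--Zygmund inequality, $E|e^{(1)}_i|^m\le C_mw^{m/2}$ for every $m\ge2$. In particular $\max_i|e_i^{(1)}|\to0$ in probability.

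Suppose further that $\mu_j=1+ws_j+o(w)$ and $\nu_j=1+wx_j+o(w)$, with $\operatorname{Re}s_j<0$. Put $Q=\prod(s-x_j)/(s-s_j)$. Then $(a/G)(e^{-\ii\omega w})\to1-Q(\ii\omega)$, with the bound $C/(1+|\omega|)$ for $|\omega|\le\pi/w$. Parseval's identity, \eqref{kern} and the continuity of $v$ give
\begin{equation}\label{var}
w^{-1}E\ip{\chi(v)e^{(1)}}{e^{(1)}}\to\sigma^2\|1-Q\|_*^2 .
\end{equation}

To treat $e^{(3)}$, let $P$ be real and monic of degree $l$ with zeros $y_j$, and let $\nu_j=e^{y_j/n}$. We iterate the identity
\[
u(t)-e^{y/n}u(t-1/n)=\int_0^{1/n}e^{yx}(u'-yu)(t-x)\,dx .
\]
Let $M_n$ be the convolution of $n1_{[0,1/n]}$ with the $l$ functions $ne^{y_jx}1_{[0,1/n]}(x)$. It is real and supported in $[0,(l+1)/n]$. With $K=cn^{-l}\int M_n$ we obtain, for $i>d$,
\begin{equation}\label{ode}
n^l(K-Au)_i=\int M_n(x)\,\big(c-P(\partial)u\big)(t_i-x)\,dx .
\end{equation}
Here $|M_n|\le Cn$, where $C$ depends only on $l$ and on an upper bound for the $\operatorname{Re}y_j$. By \eqref{kern}, therefore,
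\begin{equation}\label{e3}
\begin{gathered}
\|e^{(3)}\|+N^{-1/2}\max_i|e^{(3)}_i|\le CN^{-l}\|P(\partial)u-c\|,\\
\max_i|e^{(3)}_i|\le CN^{-l}\|P(\partial)u-c\|_\infty .
\end{gathered}
\end{equation}

\begin{proposition}\label{P2}
In the smooth case let $b$ be monic Hurwitz of degree $r$, and put $R=\mathcal R(b,P_v,c_v)$. In the rough case let $Q\in\mathcal Q_r$ have $R=\mathcal R(Q)<\infty$. Then there is $h^*=v+e$, admissible with probability tending to one, such that $\max_i|e_i|\to0$ in probability and $w^{-1}E\ip{\chi(v)e}e\to R$.
\end{proposition}

\begin{proof}
In the smooth case take $l=r$, $u=v$ and $(P,c)=(P_v,c_v)$, with $\nu_j$ and $K$ as in \eqref{ode}. Take any $\mu_j=1+ws_j+o(w)$, closed under conjugation, where $s_j$ are the zeros of $b$. Then $e^{(2)}=0$, and \eqref{var} holds with $Q=s^r/b$. The right side of \eqref{ode} tends to $c_v-P_v(\partial)v$ in $L^2$. By \eqref{kern}, the kernel of $w^r/G$ is concentrated on the time scale $1/N$, and its sum $w^r/G(1)$ tends to $1/b(0)$. Hence
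\[
e^{(3)}/\rho\to\big(c_v-P_v(\partial)v\big)/b(0)\quad\text{in }L^2 .
\]
Also $\max_i|e^{(3)}_i|\to0$ by \eqref{e3}.

In the rough case take $\mu_j=e^{ws_j}$ and $\nu_j=e^{wx_j}$, where $s_j$ are the poles and $x_j$ the zeros of $Q$. Let $K=0$, and let $u$ be the Taylor polynomial of $v$ at $0$ of degree $k$. Since $R<\infty$, at least $k+1$ of the $x_j$ vanish. So $Au=0$ and $e^{(3)}=0$. The series $w^kA/((1-z)^kG)$ is a product of $k$ factors $w/(1-\mu_jz)$ and $l-k$ factors $(1-\nu_jz)/(1-\mu_jz)$, one of which has $\nu_j=1$. Its kernel thus satisfies the conditions of Lemma \ref{LA2}, with $M(\omega)=Q(\ii\omega)/(\ii\omega)^k$. As $D^ku$ is constant, the sequence $x$ of that lemma is $-e^{(2)}/\rho$. The lemma gives the second term of $\mathcal R(Q)$, and $\max_i|e_i^{(2)}|\to0$.

In both cases the coefficients are bounded and $h^*$ is uniformly close to $v$. Under (N) we have $l=1$, $0<g_1=\mu_1<1$, $a_1=\nu_1-\mu_1>0$ and $K\ge0$ for large $n$. This proves admissibility.
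\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Let $R_*$ be the infimum of $\mathcal R$ over the arguments described in Proposition \ref{P1}, and put $Y_n=V_n(\wh h)/w$. By that proposition, $\liminf Y_n\ge R_*$ for every regular outcome and subsequence. Hence $P(Y_n<R_*-\delta)\to0$ for each $\delta>0$.

For the filters of Proposition \ref{P2}, $V_n(h^*)=(1+o_P(1))\ip{\chi(v)e}e$. So \eqref{oracle} gives $\limsup E\min(Y_n,R_*+1)\le R$ for every $R$ in that proposition, and hence for $R=R_*$. The two bounds together show that $Y_n\to R_*$ in probability.

Every subsequence now contains one along which, almost surely, the outcome is regular and $Y_n\to R_*$. Each limit point supplied by Proposition \ref{P1} then minimizes $\mathcal R$. In particular a minimizer exists. If it is unique, the quantities identified in Proposition \ref{P1} converge to it in probability.

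In the smooth case, Lemma \ref{LB1} with $t=b(0)^{1/r}$ gives
\[
R_*=\min_{t>0}\Big(\frac{r\sigma^2t}2+\frac\Lambda{t^{2r}}\Big)=\frac{2r+1}4\,\sigma^2\tau .
\]
The only minimizer is $(\tau^r\Phi_r(s/\tau),P_v,c_v)$. The three expressions in the second display of Theorem \ref{T1} equal $b_n$, $P_n$ and $c_n$, each multiplied by $\lambda_n/(\bar gw^r)$. This proves Theorem \ref{T1}.

In the rough case, replacing $Q(s)$ by $Q(s/\tau)$ turns $\mathcal R$ into $\sigma^2\tau$ times the functional in \eqref{Cr}. Also $(\wh A/\wh G)(1-ws)=\pi_n(s)/b_n(s)$, and $b(s)\ne0$ for $\operatorname{Re}s>0$. Statements (a) and (b) follow from Lemma \ref{LB2} and the existence of a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use \eqref{comp} with $\nu_j=e^{y_j/n}$, $\mu_j=e^{-w}\nu_j$ and $K$ as in \eqref{ode}. If all $\operatorname{Re}y_j\le L$ and $N\ge2L$, then \eqref{roots} holds with constants independent of $P$.

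For the second class take $l=\beta$, $u=v$ and the given $P$ and $c$. By \eqref{ode}, $K$ is bounded uniformly, because $Av$ is bounded. For the H\"older ball take $l=r$, $P=s^r$ and $c=0$. Take for $u$ a standard smoothing of $v$, with $\|v-u\|_\infty\le CN^{-\beta}$ and $\|u^{(r)}\|_\infty\le CN^{r-\beta}$.

In both cases \eqref{kern} and \eqref{e3} give $E\|e\|^2\le Cw$ and $\max_i|e_i|\to0$ in probability, uniformly over the class. Now apply \eqref{oracle} and Markov's inequality.
\end{proof}

\section{Implementation and comparison of filters}\label{S4}

\subsection{Tuning procedure}
Consider least squares under (F) and Assumption \ref{AS}. Let $s_1,\dots,s_r$ be the zeros of $\Phi_r$.

\medskip
1. For each $x=(1+1/\ln n)^{-m}\ge1/n$, $m=0,1,\dots$, put $G=\prod_j(1-e^{xs_j}z)$.

2. With $G$ fixed, $h$ is linear in $(K,a,h_1,\dots,h_d)$. Minimize $S_n$ over these variables in $[-n,n]$. This is a convex quadratic problem of fixed dimension.

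3. Keep the $x$ with the smallest value of $S_n$.

\medskip
All conclusions of Theorem \ref{T1} hold for the result. Indeed, the proof uses global minimality only to compare the fit with the filter of Proposition \ref{P2} for $b=\tau^r\Phi_r(s/\tau)$. The grid contains points with $x/w\to\tau$, so such a filter is among the candidates. Thus $O(\ln^2n)$ regressions attain the asymptotic error of the global fit, and local minima play no role.

\subsection{Discussion of the constants}
Suppose that a filter has the Kalman--Bucy shape, that is, $w^{-r}G(1-ws)\to t^rB_r(s/t)$ for some $t>0$. By Proposition \ref{P1} and \eqref{butter}, its asymptotic error in the smooth case exceeds that of the free fit by at least the factor
\[
\mathcal E_r=\Big(\frac{2r-1}{r^2\sin(\pi/2r)}\Big)^{2r/(2r+1)} .
\]
Proposition \ref{P2} shows that this factor is attained. It tends to $4/\pi$ as $r\to\infty$.

\begin{center}
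\begin{tabular}{|c|l|l|c|}\hline
$r$&gains of $\Phi_r$&gains of $B_r$&$\mathcal E_r$\\\hline
1&1&1&1\\
2&1, 1&1.414, 1&1.048\\
3&2, 1, 1&2, 2, 1&1.095\\
4&2, 3, 1, 1&2.613, 3.414, 2.613, 1&1.126\\
5&3, 3, 4, 1, 1&3.236, 5.236, 5.236, 3.236, 1&1.149\\\hline
\end{tabular}
\end{center}

Under (N), the limiting errors in Theorems \ref{T1} and \ref{T2} do not depend on $(p,q)$. This is an exact counterpart of the empirical finding that GARCH$(1,1)$ is hard to improve by adding lags (see \cite{HL}). For smooth paths the cause is the sign constraint. It holds the error at order $n^{-2/3}$, while the free fit attains $n^{-2p/(2p+1)}$.

For rough paths there can be little to gain even without the constraint. The bound in Theorem \ref{T2}(a) is the Wiener filtering error given by the formula of Yovits and Jackson \cite{YJ}. At $\beta=0.1$ it equals $2$, while $C_1(0.1)\approx2.088$.

\section{Conclusions}
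A globally fitted GARCH recursion is an adaptive nonparametric tracking filter, and its asymptotic error can be computed exactly. The reduction to one essential parameter proposed in \cite{GKL} loses nothing asymptotically if the gains match the path. Smooth paths require the gains \eqref{Phi}, and integrated diffusion-type paths require the Kalman--Bucy gains.

As in \cite{GKL}, the error is measured on the sample used for fitting, and the volatility is independent of the noise. Our results also rely on fitting the initial values, and they do not cover the free fit with $q<p$.

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{LA1}
Let $\varphi,\psi\in C_c^\infty(\R)$, let $f$ be continuous with compact support in $(0,1)$, and let $y_n$ be deterministic with $\|y_n\|$ bounded. Then, in probability,
\[
\ip{f\zeta^{\varphi,j}}{\zeta^{\psi,l}}\to\kappa\int_0^1fv^2dt\int_\R\varphi^{(j)}\psi^{(l)}dx ,
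\]
$\ip{y_n}{\zeta^{\varphi,j}}\to0$, and $\sqrt\rho\,\max_i|\zeta_i^{\varphi,j}|\to0$.
\end{lemma}

\begin{proof}
We have $\zeta_i^{\varphi,j}=\sqrt w\sum_{|m|\le C/w}(\varphi^{(j)}(wm)+O(w))\eta_{i-m}$. The mean of the first expression is a Riemann sum for its limit. The expression is a quadratic form in the independent $\eta_i$. Its matrix has entries $O(1/n)$ and band width $O(1/w)$, so its variance is $O(1/(nw))=O(1/N)$.

The operator $D^jT_\varphi$ is bounded on $\ell^2$ uniformly in $n$. So the second expression has variance at most $C\|y_n\|^2/(n\rho^2)=O(1/N)$. Finally, every moment of $\zeta_i^{\varphi,j}$ is bounded uniformly in $i$ and $n$, and a union bound gives the third limit.
\end{proof}

In the next lemma, $v$ is extended to $\R$ by its Taylor polynomials of degree $k$ at $0$ and $1$.

\begin{lemma}\label{LA2}
Let Assumption \ref{AR} hold. Let $m_{n,l}$, $l\in\mathbb Z$, be real numbers such that, for some $c>0$ and all $\omega$,
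\[
\sum_lm_{n,l}=0,\qquad\sum_le^{cw|l|}|m_{n,l}|\le C,\qquad\sum_lm_{n,l}e^{-\ii\omega wl}\to M(\omega).
\]
Put $x_i=\rho^{-1}\sum_lm_{n,l}(D^kv)_{i-l}$. Then $\max_i|x_i|=O(n^\delta)$ for every $\delta>0$, and for $f\in C[0,1]$
\[
\ip{fx}x\to\int_0^1f\gamma\,dt\cdot\frac{c_H}{2\pi}\int_\R\frac{|M(\omega)|^2}{|\omega|^{2H+1}}\,d\omega .
\]
\end{lemma}

\begin{proof}
Let $m_n$ be the signed measure with mass $m_{n,l}$ at $wl$, and put
\[
\tilde x(t)=N^H\int v^{(k)}(t-\xi/N)\,m_n(d\xi).
\]
Let $H'<H$. Since $m_n$ has total mass zero, $|\tilde x|\le CN^{H-H'}$. We have $\rho^{-1}D^k=N^H(n\nabla)^k$, and $((n\nabla)^kv)_i$ is an average of $v^{(k)}$ over $[t_{i-k-1},t_i]$. So $|x-\tilde x|\le CN^Hn^{-H'}$ on $[0,1]$. Taking $H'$ close to $H$ proves the first claim and allows us to replace $x$ by $\tilde x$ in the second.

The total mass being zero, we also have
\[
\int_0^1f\tilde x^2dt=-\frac12\iint F_n(\xi,\xi')\,m_n(d\xi)\,m_n(d\xi'),
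\]
where
\[
F_n(\xi,\xi')=N^{2H}\int_0^1f(t)\big(v^{(k)}(t-\xi/N)-v^{(k)}(t-\xi'/N)\big)^2dt .
\]
The weak convergence in Assumption \ref{AR} holds on $\R$ for the extended function, since the boundary contributes a mass $O(\delta^{1+2H'-2H})$. The limit measure has no atoms. Hence $|F_n|\le C|\xi-\xi'|^{2H}$ everywhere, and $F_n\to|\xi-\xi'|^{2H}\int f\gamma$ uniformly on bounded sets. The exponential moment bound lets us replace $F_n$ by this limit.

From $|\xi|^{2H}=\frac{c_H}\pi\int(1-\cos\omega\xi)|\omega|^{-2H-1}d\omega$ we get
\[
-\frac12\iint|\xi-\xi'|^{2H}m_n(d\xi)m_n(d\xi')=\frac{c_H}{2\pi}\int\frac{|\wh m_n(\omega)|^2}{|\omega|^{2H+1}}\,d\omega .
\]
Since $|\wh m_n(\omega)|\le C\min(1,|\omega|)$, dominated convergence completes the proof.
\end{proof}

\section{The optimal gains}

After the substitution $s\mapsto1/s$, the first lemma is the classical problem of minimizing the integrated square error of a step response; see \cite{GrL}. The evaluation of such integrals by Routh's algorithm is also classical \cite{As}. We include a proof because we need uniqueness for every $r$.

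\begin{lemma}\label{LB1}
The polynomial $\Phi_r$ is Hurwitz. Every real monic Hurwitz polynomial $b$ of degree $r$ satisfies
\[
\|1-s^r/b\|_*^2\ge\tfrac r2\,b(0)^{1/r},
\]
with equality if and only if $b(s)=t^r\Phi_r(s/t)$ for some $t>0$.
\end{lemma}

\begin{proof}
Put $F(x)=x^rb(1/x)$. It is Hurwitz together with $b$, its leading coefficient is $b(0)$, and $F(0)=1$. By Routh's criterion, a real polynomial $F$ of degree $r$ with $F(0)=1$ is Hurwitz exactly when $F=F_r+F_{r-1}$, where
\[
F_{-1}=0,\quad F_0=1,\quad F_j=\varrho_jxF_{j-1}+F_{j-2},\quad\varrho_1,\dots,\varrho_r>0 .
\]
Then $b(0)=\prod\varrho_j$. Summing the recursion gives $F-1=x\sum\varrho_jF_{j-1}$. The substitution $\omega\mapsto-1/\omega$ yields
\[
\|1-s^r/b\|_*^2=\Big\|\frac{F-1}{xF}\Big\|_*^2=\Big\|\sum_{j=1}^r\varrho_j\frac{F_{j-1}}F\Big\|_*^2 .
\]

Let $y_j(t)$, $1\le j\le r$, have Laplace transform $F_{j-1}/F$. For $t>0$ the recursion gives $\varrho_jy_j'=y_{j+1}-y_{j-1}$, with $y_0=0$ and $y_{r+1}=-y_r$. In vector form,
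\[
y'=\mathsf My,\qquad \mathsf M=\mathsf D^{-1}(\mathsf S-\mathsf e\mathsf e^\top),\qquad y(0)=\mathsf D^{-1}\mathsf e .
\]
Here $\mathsf D=\operatorname{diag}(\varrho_j)$, $\mathsf S$ is skew-symmetric, and $\mathsf e$ is the last unit vector. The characteristic polynomial of $\mathsf M$ is $F/b(0)$, so $\mathsf M$ is stable. Hence $\int_0^\infty yy^\top dt$ is the unique solution $\mathsf W$ of $\mathsf M\mathsf W+\mathsf W\mathsf M^\top=-y(0)y(0)^\top$. Substitution shows that $\mathsf W=\frac12\mathsf D^{-1}$. By Plancherel's theorem,
\[
\|1-s^r/b\|_*^2=\tfrac12\sum\varrho_j\ge\tfrac r2\Big(\prod\varrho_j\Big)^{1/r},
\]
with equality exactly when all $\varrho_j$ have a common value $t$. For $t=1$ the $F_j$ are the Fibonacci polynomials $\sum_l\binom{j-l}lx^{j-2l}$, which gives \eqref{Phi}. Other values of $t$ rescale $x$.
\end{proof}

The second lemma is a form of the classical solution of the Wiener problem \cite{YJ}.

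\begin{lemma}\label{LB2}
The functional $I(Q)$ in \eqref{Cr} satisfies $I(Q)\ge1/\sin\frac\pi{2\beta+1}$. Equality holds if and only if $H=\frac12$ and $Q=s^{k+1}/B_{k+1}$. For $r=1$, the minimum and the unique minimizer are those of Theorem \ref{T2}{\rm(b)}.
\end{lemma}

\begin{proof}
Let $Q=\prod(s-x_j)/(s-s_j)$. We have $|1-Q|^2=|Q|^2-1+2\operatorname{Re}(1-Q)$. On the imaginary axis,
\begin{gather*}
\frac1{2\pi}\int2\operatorname{Re}(1-Q)\,d\omega=\sum(x_j-s_j),\\
\frac1{2\pi}\int\ln|Q|^2d\omega=\sum\big(|\operatorname{Re}x_j|+\operatorname{Re}s_j\big).
\end{gather*}
Apply $y-1\ge\ln y$ with $y=|Q|^2(1+|\omega|^{-2\beta-1})$. This gives
\[
I(Q)\ge\frac1{2\pi}\int\ln\big(1+|\omega|^{-2\beta-1}\big)d\omega+\sum\big(|\operatorname{Re}x_j|+\operatorname{Re}x_j\big).
\]
The first term equals $1/\sin\frac\pi{2\beta+1}$, and the sum is nonnegative. Equality in the lemma requires $|Q|^2=|\omega|^{2\beta+1}/(1+|\omega|^{2\beta+1})$. This is rational in $\omega$ only if $2\beta+1=2k+2$. In that case it determines $Q=s^{k+1}/B_{k+1}$, for which equality holds.

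For $r=1$, finiteness of $I$ forces $Q=s/(s+t)$ with $t>0$. Then $I(Q)=t/2+t^{-2H}/(2\sin\pi H)$, and the only minimum is at $t=\tau_H$.
\end{proof}

Finally, take $Q=s^r/B_r$. Then $|Q|^2-1=-1/(1+\omega^{2r})$ and $-\sum s_j=1/\sin(\pi/2r)$. The first two identities of the last proof give
\begin{equation}\label{butter}
\|1-s^r/B_r\|_*^2=\frac{2r-1}{2r\sin(\pi/2r)} .
\end{equation}

\end{document}
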